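# Near-Optimal Policies for Decentralized Markov Decision Processes Can Be Incompressible

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic policy can always be written as a table with one action for each observation history. We show that for decentralized control over an infinite horizon, no representation is substantially shorter in the worst case. For every $\varepsilon>0$ we construct a finite two-agent DEC-MDP, with rewards in $\{0,1\}$ and optimal long-run average reward 1, that has the following property. If a joint policy earns average reward $r$, then at every sufficiently late step, each agent's decision rule needs a description at least $r-\varepsilon$ times as long as the full table. Descriptions may be arbitrary programs, the agents may randomize independently, and no complexity assumption is used. The tradeoff between reward and one agent's description length is tight. For a single agent, in contrast, descriptions of length logarithmic in the step number suffice for near-optimal average reward.

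## 1 Introduction

A team of agents that cannot communicate while acting has to carry its plan with it. Written out in full, the plan tells each agent what to do after every sequence of observations, so it grows exponentially with time. Planners therefore search among compact objects such as finite-state controllers and neural networks. We ask whether a good compact plan always exists, leaving aside the cost of finding it.

We use the models of Bernstein, Zilberstein, and Immerman (2000). In a decentralized partially observable Markov decision process (DEC-POMDP), agents with private observations control a finite system and share a reward. A DEC-MDP is the special case in which their current observations together reveal the state. Those authors proved finite-horizon planning NEXP-complete for two-agent DEC-POMDPs and three-agent DEC-MDPs. Bernstein et al. (2002) extended this to two-agent DEC-MDPs, and Rabinovich et al. (2003) extended it to approximation. These results separate decentralized from centralized planning only if PSPACE $\ne$ NEXP. For the infinite horizon, the original paper obtains undecidability by reduction from POMDPs, which does not distinguish the two kinds of control.

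Several lines of work bear on the size of policies. Papadimitriou and Tsitsiklis (1987) and Liberatore (2004) give evidence, under complexity assumptions, against succinct policies in finite-horizon centralized problems. Chatterjee et al. (2022) show that every POMDP has near-optimal finite-state controllers for average reward. Infinite tilings can be encoded in distributed games (Janin, 2007), and the closest precedent for our result concerns tilings. Durand, Levin, and Shen (2008) construct a tile set that forces every $n\times n$ square to have Kolmogorov complexity at least $n$. They also show that no tile set that tiles the plane forces more than $O(n)$, the square root of the size of the square. Their lower bound requires every constraint to hold. It does not directly apply to near-optimal policies, which can afford to violate constraints that are rarely tested.

We construct finite two-agent DEC-MDPs in which near-optimal average reward requires almost the entire table. More precisely, an agent whose description is a fraction $c$ of the table's length limits the team to reward $c+\varepsilon$, out of a possible 1. A matching upper bound holds in every DEC-POMDP with rewards in $[0,1]$. This gives an unconditional separation between centralized and decentralized control. We also derive a separation for exactly optimal discounted policies, and circuit lower bounds of the largest possible order, which hold for sufficiently long finite horizons as well.

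The construction borrows several ideas. Rejecting compressible strings by enumerating them is the method of Durand et al. (2008). Feige and Shamir (1992) showed how a finite-state verifier can store a computation with two provers. Our stacks are a form of memory checking (Blum et al., 1994), with authentication in the style of Wegman and Carter (1981) and Rabin and Ben-Or (1989). The correlation bound in Claim 2 is a case of a principle due to Witsenhausen (1975), extended to adaptive settings by Beigi and Gohari (2015). We prove the versions that we need.

## 2 Centralized Models

A *POMDP* has a finite state set $S$ with a start state, a finite action set $A$, and a finite observation set $\Omega$. At each step $t=0,1,\ldots$, the state and the action determine a reward $r_t\in[0,1]$ and a distribution over the next state and observation $o_{t+1}$.

A *deterministic policy* maps each history $o_1,\ldots,o_t$ to an action. A general *policy* $\delta$ is a distribution over deterministic policies, sampled before the run begins. This includes policies that toss coins as they go. The *long-run average reward* is

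$$V(\delta)=E\left[\liminf_{H\to\infty}\frac1H\sum_{t=0}^{H-1}r_t\right].$$

We also consider the *discounted reward* $E[\sum_t\lambda^t r_t]$, where $0<\lambda<1$.

The *Kolmogorov complexity* $K(x)$ is the length of a shortest binary program that prints $x$ on a fixed universal machine. A bit string is *incompressible* if $K(x)\ge|x|$. By counting, there are incompressible strings of every length. The remaining strings can be enumerated by running all programs in parallel.

The *step-$T$ rule* $\delta_T$ lists, for every $h\in\Omega^T$ and $a\in A$, the probability that the sampled policy maps $h$ to $a$. We set $K(\delta_T)=\infty$ if an entry is irrational. Assuming $|A|,|\Omega|\ge2$, the *compression ratio* is

$$c_T(\delta)=\frac{K(\delta_T)}{|\Omega|^T\log_2|A|}.$$

The denominator is the length of a table with one action per history. Every deterministic policy therefore has $c_T(\delta)\le1+o(1)$.

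## 3 Decentralized Models

In a *DEC-POMDP*, agent $i$ has its own finite sets $A^i$ and $\Omega^i$. The state and the tuple of actions determine the common reward and a distribution over the next state and tuple of observations. The model is a *DEC-MDP* if the tuple of observations always determines the state.

A *joint policy* $\delta$ consists of one policy $\delta^i$ for each agent, defined on that agent's observation histories. The agents sample their policies independently. Rewards are evaluated as in Section 2, and $c_T(\delta^i)$ is computed from $A^i$ and $\Omega^i$.

## 4 Description Length Results

Chatterjee et al. (2022) proved that for every POMDP and every $\varepsilon>0$, some deterministic finite-state controller has long-run average reward within $\varepsilon$ of the supremum. Its step-$T$ rule can be computed from $T$, so $K(\delta_T)\le\log_2T+O(1)$ and the compression ratio tends to zero. With two agents, the worst case is as follows.

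**Theorem 1** *Let $\varepsilon>0$.*

*(a) Let $\delta$ be a deterministic joint policy of any DEC-POMDP with rewards in $[0,1]$. For every agent $i$ and every $c\in[0,1]$, there is a deterministic joint policy $\tilde\delta$ with*

$$V(\tilde\delta)\ge cV(\delta)-\varepsilon\qquad\text{and}\qquad\limsup_{T\to\infty}c_T(\tilde\delta^i)\le c.$$

*(b) There are a two-agent DEC-MDP $M_\varepsilon$, with rational probabilities and rewards in $\{0,1\}$, and an integer $T_0$ with the following properties. Some deterministic joint policy receives reward 1 at every step. Every joint policy $\delta$ satisfies*

$$V(\delta)\le c_T(\delta^i)+\varepsilon\qquad\text{for } i=1,2 \text{ and all } T\ge T_0.$$

**Proof.** We begin with (a). Choose $k$ with $|\Omega^i|^{-k}\le\varepsilon$. Splitting the expectation according to agent $i$'s first $k$ observations writes $V(\delta)$ as a sum of $|\Omega^i|^k$ nonnegative terms. Keep the $\lfloor c|\Omega^i|^k\rfloor$ histories with the largest terms. Change $\delta^i$ to play a fixed action on all other histories of length $k$ and their extensions.

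The kept terms are unaffected, and they sum to at least $(c-\varepsilon)V(\delta)$. For $T\ge k$, the new rule is determined by $T$, a constant amount of information, and at most $c|\Omega^i|^T$ actions. This proves (a).

The idea for (b) is to make both agents slowly recite the same sequence of incompressible tables, and to require that their own actions agree with those tables. The environment enforces this by recording the run and examining it later. Having only finitely many states, it stores the record with the agents, each of whom holds keys that authenticate the other's part. An agent might try to tailor a table to the one history it has actually seen. However, the two agents' observations will be so weakly correlated that they can rarely agree on a tailored table.

Let $q=2^\ell$, and let $F$ be the field with $q$ elements, written as $\ell$-bit strings. We take $q\ge2^{11}$ with $2/\sqrt q\le\varepsilon$, and also larger than an absolute constant that arises below. Both agents have

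$$\Omega=F^{6q},\qquad A=F^{q-1}\times F\times F^{12}.$$

The three components of an action are the *answer*, the *symbol*, and the *report*. The construction has four parts.

**1) The rules**

An agent's symbols form an infinite bit sequence. Cut it into consecutive blocks $Z_0,Z_1,\ldots$, where $Z_T$ has $|\Omega|^T(q-1)\ell$ bits, and read $Z_T$ as a function from $\Omega^T$ to $F^{q-1}$. We say that the agent *recites* $Z_T$. The rules require the following for every $T$:

- The two agents recite the same $Z_T$.
- $Z_T$ is incompressible.
- Each agent's answer at step $T$ is the value of $Z_T$ at its own history.

Let $W$ be the event that all the rules hold.

At each step, an agent's current observation, answer, and symbol make up $7q$ field elements. (At step 0, a fixed element of $\Omega$ stands in for the observation.) Cut these into $q$ *letters* in $F^7$. Pairing the two agents' letters gives $q$ *items* in $F^7\times F^7$. The sequence of all items is the *transcript*.

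Every violation appears in a finite prefix of the transcript, and these prefixes can be enumerated. Hence a single algorithm, given $q$ and $j$, outputs a finite sequence of items $w_j$ such that a transcript breaks a rule exactly when it begins with some $w_j$.

**2) The referee**

We first check the rules with a machine that has a fixed number of unbounded stacks of items, initially empty. It has two item registers, the *hand* and the *pattern*, initially zero. It also has a *match* bit, initially on, an *alarm* bit, initially off, and a bit that selects one of two *inbox* stacks.

At each step the machine executes one instruction. The $q$ new items are then pushed, in order, onto the selected inbox. The available instructions are:

- Push the hand onto a stack, or pop a stack into the hand.
- Jump, either unconditionally or if a given stack is empty.
- Reset the pattern to zero, or advance it cyclically in lexicographic order.
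- Switch the selected inbox.
- *Compare:* turn match off if the hand differs from the pattern.
- *Judge:* turn the alarm on if match is on, and then turn match on.

Stack heights can serve as counters, so the machine can evaluate any computable function (Minsky, 1967). Its program starts with $q$ pushes that load $q$ into a counter. The rest of the program does not depend on $q$, and works in rounds $j=1,2,\ldots$.

In round $j$, the machine computes $w_j$, waits at least $|w_j|$ steps, and switches inboxes. It empties the previous inbox onto a scratch stack, and then empties an *archive* stack onto the scratch stack. The scratch stack now holds the whole transcript up to the switch, with the oldest item on top. The machine moves these items one at a time to the archive. For $k\le|w_j|$, it sets the pattern to the $k$th item of $w_j$ before the $k$th move, and compares during that move. It ends the round by judging.

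The alarm eventually goes on exactly when a rule is broken. Since jumps depend only on stack heights, the sequence of instructions is the same for every transcript. We call this sequence the *schedule*. It never pops an empty stack. Stacked items are only ever copied, so the $i$th letter of each is either zero or one of agent $i$'s letters, at a transcript position fixed by the schedule.

**3) Draws**

For a function $g:F\to F$, a *$g$-draw* chooses $(u,v,\alpha,\beta)$ uniformly from the $q^3$ solutions of

$$v+\beta=u\alpha+g(\alpha).\tag{1}$$

Its two *halves* are the *tag* $(u,v)$ and the *key* $(\alpha,\beta)$. One half goes to each agent. We use draws in two ways.

To *deal* an element $x\in F$, take $g$ to be the constant $x$ and give the tag to agent 1. The halves together determine $x=v+\beta-u\alpha$.

To *certify* a message $m\in F^{10}$ for agent $i$, give that agent the tag of a draw with

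$$g_m(\alpha)=\sum_{k=1}^{10}m_k\alpha^{k+1}.$$

**4) The DEC-MDP**

We replace each stack by a *header* $(\kappa^1,\kappa^2,e)\in F^2\times F^2\times F$. Initially both keys are zero and $e=1$. The stack counts as empty when $e\ne0$.

To push $(x^1,x^2)$, certify $(x^1,\kappa^1,e)$ for agent 1 and then $(x^2,\kappa^2,e)$ for agent 2. Afterward, replace each $\kappa^i$ by the key that agent $i$ has just received, and set $e=0$.

To pop, read agent $i$'s report as a message $\hat m^i=(\hat x^i,\hat\kappa^i,\hat e^i)\in F^{10}$ followed by a tag. For each $i$, test whether this tag and the header's key $\kappa^{3-i}$ satisfy (1) with $g=g_{\hat m^i}$. Turn the alarm on if either test fails. Then set the hand to $(\hat x^1,\hat x^2)$ and the header to $(\hat\kappa^1,\hat\kappa^2,\hat e^1)$. Reports are ignored at all other times.

The *memory* consists of the program counter, registers, bits, and headers. The program has $q+O(1)$ instructions, so the memory fits in a number of field elements that does not depend on $q$. For large $q$, we can pad it to exactly $q-2$ elements.

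The state set of $M_\varepsilon$ is $\Omega\times\Omega$, and agent $i$ observes coordinate $i$. Thus $M_\varepsilon$ is a DEC-MDP. Each coordinate is a list of $3q$ halves, and the last $q-2$ pairs of halves encode the memory as dealt elements. A transition decodes the memory and then does the following:

1. It executes one instruction. A push uses two draws. For any other instruction, it deals zero twice.
2. It pushes the $q$ items determined by the current state and actions onto the selected inbox, using $2q$ draws.
3. It deals the updated memory, using $q-2$ draws.

The halves of these $3q$ draws form the next state. The start state is any state that encodes the initial memory. States that encode no valid memory are unreachable and can be treated arbitrarily. The reward is 1 if the alarm is off and 0 otherwise. The alarm never goes off again once it is on, so $V(\delta)$ is the probability that it never goes on.

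We turn to the analysis. Fix a joint policy, and let $\sigma^i$ be the deterministic policy sampled by agent $i$. Number all draws consecutively, and let $Y_k^i$ be agent $i$'s half of draw $k$. The agent's *view* is $(\sigma^i,Y_1^i,Y_2^i,\ldots)$. It determines all of that agent's observations and actions.

Let $\mathcal G_k$ be the $\sigma$-algebra generated by $\sigma^1$, $\sigma^2$, and the first $k$ draws. Both the function used in draw $k$ and the recipient of its tag are determined by $\mathcal G_{k-1}$.

**Claim 1.** *The halves $Y_1^i,Y_2^i,\ldots$ are independent, uniform, and independent of $\sigma^i$. For each $k$, the first coordinate of $Y_k^{3-i}$ is uniform and independent of agent $i$'s entire view.*

In (1), any values of $u,v,\alpha$ determine $\beta$, and any values of $\alpha,\beta,u$ determine $v$. So, given $\mathcal G_{k-1}$, the half $Y_k^i$ and the first coordinate of the other half are jointly uniform on $F^3$. Each later half $Y_n^i$ is uniform given $\mathcal G_{n-1}$, which includes all of these variables. The claim follows.

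**Claim 2.** *Let $G$ be an event determined by one agent's sampled policy and finitely many of its halves. Let $G'$ be such an event for the other agent. Then*

$$\Pr(G\cap G')\le\Pr(G)\Pr(G')+q^{-1/2}\sqrt{\Pr(G)\Pr(G')}.$$

Consider one draw first. Let $J$ be the $q^2\times q^2$ incidence matrix of (1), with rows indexed by tags. Each row has $q$ ones. Two distinct rows share one column if their values of $u$ differ, and none otherwise. Thus

$$JJ^\top=qI+\mathbf 1\mathbf 1^\top-B,$$

where $B$ is block diagonal with all-ones blocks, and so is positive semidefinite. It follows that $\|J^\top f\|\le\sqrt q\,\|f\|$ whenever the entries of $f$ sum to zero. For mean-zero functions $f$ of the tag and $f'$ of the key, we obtain

$$E[ff']=q^{-3}f^\top Jf'\le q^{-1/2}\sqrt{E[f^2]\,E[f'^2]}.\tag{2}$$

Now let $\phi$ and $\psi$ be the indicators of $G$ and $G'$. Define $\phi_k$ by averaging $\phi$ over independent uniform values of the agent's halves after the $k$th, and define $\psi_k$ in the same way. Given $\mathcal G_{k-1}$, the increments $\Delta\phi_k=\phi_k-\phi_{k-1}$ and $\Delta\psi_k=\psi_k-\psi_{k-1}$ are mean-zero functions of opposite halves of draw $k$. Both sequences are therefore martingales with respect to $(\mathcal G_k)$. Their initial values are independent, because $\sigma^1$ and $\sigma^2$ are.

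Using orthogonality of martingale increments, then (2) conditionally, and then Cauchy–Schwarz, we get

$$\operatorname{Cov}(\phi,\psi)=\sum_kE[\Delta\phi_k\Delta\psi_k]\le q^{-1/2}\Big(\sum_kE[(\Delta\phi_k)^2]\Big)^{1/2}\Big(\sum_kE[(\Delta\psi_k)^2]\Big)^{1/2}.$$

The two sums on the right are at most $\Pr(G)$ and $\Pr(G')$. This proves the claim.

Next we define truthful behavior. The schedule matches each pop with a push made at an earlier step. It also identifies the push, if any, of the item directly underneath. Agent $i$'s *true report* for the pop consists of:

- its letter of the popped item;
- the key it received when the item underneath was pushed, or zero if there is no such item;
- the value 0 if there is an item underneath, and 1 otherwise;
- the tag it received at the matching push.

All of these can be read from the agent's past observations and actions, at positions fixed by the schedule. We use this definition on every run, whether or not the process is still following the schedule. An agent *lies* if it gives any other report at a scheduled pop.

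By induction, until the first lie the process simulates the referee exactly. During that time, the header of a nonempty stack holds the keys drawn when its top item was pushed, the header of an empty stack has its initial value, and true reports pass their tests.

Now fix an incompressible $Z_T$ for each $T$. Let both agents recite these tables, answer according to them, and never lie. The alarm never goes on, so this joint policy receives reward 1 at every step. It remains to prove the inequality in (b).

**Claim 3.** *Every joint policy satisfies $V(\delta)\le\Pr(W)+22/q$.*

Let $E_i$ be the event that agent $i$ lies, and that its first lie, $(\hat m,\hat u,\hat v)$ in place of $(m,u,v)$, satisfies

$$\hat v-v=(\hat u-u)\alpha+\sum_{k=1}^{10}(\hat m_k-m_k)\alpha^{k+1}.\tag{3}$$

Here $\alpha$ is the first coordinate of the other agent's half of the draw that supplied $(u,v)$. The time of the first lie, the index of that draw, and the coefficients in (3) are all functions of agent $i$'s view. Equation (3) says that $\alpha$ is a root of a nonzero polynomial of degree at most 11. Applying Claim 1 for each possible time of the first lie, and summing, gives $\Pr(E_i)\le11/q$.

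Suppose the alarm never goes on. If nobody lies, then $W$ holds. Otherwise, take an earliest lie, made by agent $i$. The header is still correct at that point, so the true report and the false report satisfy (1) with the same key. Subtracting gives (3). Hence one of $W$, $E_1$, $E_2$ occurs, which proves the claim.

Finally we bound $\Pr(W)$. Fix $i$ and $T$, and write $N=|\Omega|^T$ and $c=c_T(\delta^i)$. We may assume that $c\le1$. For each incompressible string $Z$ of length $N(q-1)\ell$, define two events:

- $G_Z$: agent $i$ recites $Z_T=Z$, and its answer at step $T$ is the value of $Z$ at its history.
- $G'_Z$: the other agent recites $Z_T=Z$.

The events $G_Z$ are disjoint, as are the events $G'_Z$, and $W\subseteq\bigcup_Z(G_Z\cap G'_Z)$. Claim 2 and Cauchy–Schwarz give

$$\Pr(W)\le\max_Z\Pr(G_Z)+q^{-1/2}.\tag{4}$$

Fix a maximizing $Z$. For $h\in\Omega^T$, let $\Lambda(h)$ be the set of answers to which $\delta^i_T$ gives probability at least $1/q$ on $h$. It has at most $q$ elements. Let $\gamma$ be the fraction of histories $h$ with $Z(h)\in\Lambda(h)$. By Claim 1, the agent's history is uniform and independent of $\sigma^i$, so

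$$\Pr(G_Z)\le\gamma+1/q.\tag{5}$$

We can describe $Z$ as follows. Give a shortest program for $\delta_T^i$, preceded by $O(T)$ bits that delimit it. Then, for each $h$, give one bit saying whether $Z(h)\in\Lambda(h)$. Follow this bit with an $\ell$-bit index into $\Lambda(h)$ if so, and with all $(q-1)\ell$ bits of $Z(h)$ if not. Since $Z$ is incompressible,

$$N(q-1)\ell\le cN(q+12)\ell+N+\gamma N\ell+(1-\gamma)N(q-1)\ell+O(T).$$

The implied constant depends only on $q$ and the universal machine. Choose $T_0$, independently of the policy, so that the last term is at most $N$ for all $T\ge T_0$. Then $\gamma(q-2)\ell\le c(q+12)\ell+2$, and so $\gamma\le c+16/(q-2)$. Combining this with Claim 3, (4), and (5) yields

$$V(\delta)\le c+\frac{16}{q-2}+\frac{23}{q}+\frac1{\sqrt q}\le c+\frac2{\sqrt q}\le c+\varepsilon.\qquad\square$$

Under discounting, a near-optimal policy can ignore all sufficiently late steps. For exactly optimal policies, the separation remains.

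**Theorem 2** *Fix a rational discount factor $\lambda\in(0,1)$. Every POMDP with rational data has an optimal policy with $K(\delta_T)=O(T)$. In $M_\varepsilon$, every optimal joint policy has $c_T(\delta^i)\ge1-\varepsilon$ for $i=1,2$ and all $T\ge T_0$.*

**Proof.** For the POMDP we use a counting argument of Barzdin (1968). For each feasible history $h$ of actions and observations, the optimal action values $Q(h,a)$ can be computed to any precision by truncating the horizon. Call $(h,a)$ *bad* if $h$ is feasible and $Q(h,a)<Q(h,a')$ for some $a'$. The bad pairs can be enumerated. The policy that always takes the first action that is not bad is optimal.

Given $T$ and the number of bad pairs with $|h|\le T$, we can run the enumeration until all those pairs have appeared, and then print the step-$T$ rule. That number is at most $2^{O(T)}$, so $O(T)$ bits suffice.

In $M_\varepsilon$, an optimal joint policy must receive reward 1 at every step almost surely. It therefore has $V(\delta)=1$, and Theorem 1(b) applies. $\square$

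We next consider policies implemented by Boolean circuits of fan-in two. Such a circuit receives a binary encoding of the history, and possibly private random bits, and outputs an action.

**Theorem 3** *Let $\varepsilon\in(0,1/2)$ be rational. There is a constant $b>0$ such that the following hold in $M_\varepsilon$ for all sufficiently large $T$.*

*(a) If $V(\delta)\ge2\varepsilon$, then every circuit for either agent's step-$T$ rule has at least $b|\Omega|^T/T$ gates.*

*(b) There is a horizon $H>T$, computable from $T$, such that the same bound holds for every deterministic joint policy with expected total reward at least $2\varepsilon H$ over $H$ steps.*

**Proof.** A circuit with $s$ gates gives a description of its rule in $O((s+T)\log(s+T))$ bits. By Theorem 1(b), at least $\varepsilon|\Omega|^T\log_2|A|$ bits are needed. This proves (a), and we may take $b$ to be rational.

For (b), let $V_H(\delta)$ be the expected average reward over $H$ steps. Because the alarm stays on, $V_H(\delta)$ is nonincreasing in $H$ and tends to $V(\delta)$. Let $C_H$ be the set of deterministic joint policies with $V_H(\delta)\ge2\varepsilon$ in which some agent's step-$T$ rule has a circuit below the stated size.

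The sets $C_H$ are nested and closed in the compact product space of deterministic joint policies. Their intersection is empty by (a), so some $C_H$ with $H>T$ is empty. Testing whether a given $C_H$ is empty is a finite computation, so such an $H$ can be found by search. $\square$

Every deterministic step-$T$ rule of a fixed model has a circuit with $O(|\Omega|^T/T)$ gates (Lupanov, 1958). Theorem 3 is therefore tight up to a constant factor.

## 5 Discussion

We have determined how much average reward can be lost, in the worst case, by shortening one agent's policy. In a POMDP, logarithmic descriptions lose arbitrarily little. With two agents, even when they jointly observe the state, discarding a fraction of the description can cost the same fraction of the reward.

For algorithm design, this means that a general guarantee of near-optimal average reward cannot rest on any compact policy representation. Such a guarantee needs assumptions about the process. Our examples are artificial: they have $q^{12q}$ states, with $q$ of order $\varepsilon^{-2}$, and failure is irreversible. We make no claim about typical applications.

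Our joint policies randomize independently. If the agents also share random bits, we can condition on those bits and apply Theorem 1(b). The shared bits that a rule uses then count as part of its description. We do not bound program length alone when unlimited shared randomness is free.

Two questions remain open. First, our model depends on $\varepsilon$. We do not know whether a single DEC-MDP of value 1 can force every policy with positive reward to have compression ratio bounded away from zero. Second, suppose both agents are compressed, to ratios $c_1$ and $c_2$. Applying Theorem 1(a) twice retains essentially a fraction $c_1c_2$ of the reward, while Theorem 1(b) limits it to essentially $\min(c_1,c_2)$. The worst case lies between these bounds.

Lastly, the horizon in Theorem 3(b) is very long, whereas Bernstein et al. (2000) study horizons bounded by the size of the input. There is a known obstacle to closing this gap. If NEXP has polynomial-size circuits, then NEXP verifiers have witnesses described by polynomial-size circuits (Impagliazzo et al., 2002), and an optimal finite-horizon joint policy is such a witness. A superpolynomial circuit lower bound with $H$ polynomial in $T$ would therefore prove that NEXP $\not\subseteq$ P/poly.

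## References

Barzdin, J. M. (1968). Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9.

Beigi, S., & Gohari, A. (2015). Monotone measures for non-local correlations. *IEEE Transactions on Information Theory*, 61.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27.

Bernstein, D. S., Zilberstein, S., & Immerman, N. (2000). The complexity of decentralized control of Markov decision processes. *Proceedings of UAI*. arXiv:1301.3836.

Blum, M., Evans, W., Gemmell, P., Kannan, S., & Naor, M. (1994). Checking the correctness of memories. *Algorithmica*, 12.

Chatterjee, K., Saona, R., & Ziliotto, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47. arXiv:1904.13360.

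Durand, B., Levin, L. A., & Shen, A. (2008). Complex tilings. *Journal of Symbolic Logic*, 73. arXiv:cs/0107008.

Feige, U., & Shamir, A. (1992). Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences*, 44.

Impagliazzo, R., Kabanets, V., & Wigderson, A. (2002). In search of an easy witness: Exponential time vs. probabilistic polynomial time. *Journal of Computer and System Sciences*, 65.

Janin, D. (2007). On the (high) undecidability of distributed synthesis problems. *Proceedings of SOFSEM*.

Liberatore, P. (2004). On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21.

Lupanov, O. B. (1958). A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Papadimitriou, C. H., & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

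Rabin, T., & Ben-Or, M. (1989). Verifiable secret sharing and multiparty protocols with honest majority. *Proceedings of STOC*.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. *Proceedings of AAMAS*.

Wegman, M. N., & Carter, J. L. (1981). New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.
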